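\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Censored Selection with a Latent Instrument:\\ Identification and the Exact Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that with a censored selection rule the instrument need not be observed. If the selection variable contains a smooth shock that is independent of the outcome and of its other determinants, then the latent outcome distribution and the sorting function are point identified. No parametric copula or sorting exclusion is needed. Our main result determines the statistical cost. Suppose that the selection index is Gaussian, as in the Heckman model, and that the outcome depends in an arbitrary way on a component carrying a share $r^2<1$ of its variance. The minimax rate for the latent outcome distribution is then $n^{-\alpha(r)/2+o(1)}$, where $\alpha(r)\in(0,1)$ solves an explicit theta function equation. A rank-based estimator attains this rate without knowledge of $r$, and a bound on $r$ gives finite-sample uniform confidence bands. With a binary selection rule, the same model identifies only an interval. The exponent comes from solving a free boundary problem in closed form.
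\end{abstract}

\section{Introduction}

Offered wages are missing for people who do not work, and the reasons for not working are related to the wage. Most corrections for this problem combine an observed instrument with a restriction on the dependence between wages and employment. The Heckman (1974) selection model (HSM) takes this dependence to be Gaussian. Chernozhukov, Fern\'andez-Val and Luo (2025, CFL) let a local correlation vary with the wage, and require that the instrument shift neither this correlation nor the wage distribution. Fern\'andez-Val and Hong (2025, FH) extend that approach to censored selection rules, under which the researcher sees hours of work. In their analysis hours deliver new sorting parameters, while identification continues to rest on the two exclusion restrictions. Credible instruments are scarce, and FH acknowledge that the one in their application is contested.

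This paper asks whether hours can themselves identify the distribution of offered wages, and how accurately. We assume that something moves hours without being related to wages, for example a taste for leisure or a scheduling friction. We do not assume that it is recorded in the data. We call such a shock a \emph{latent instrument}. The wage may depend on the remaining determinants of hours in any way.

We first show that a latent instrument with an analytic distribution identifies the offered wage distribution and the sorting function of FH. The distribution of the instrument, the distribution of the remaining heterogeneity and the scale on which hours are measured can all be unknown. The argument is a short analytic continuation in the hours threshold. Taken alone it has little statistical content, because continuation is ill-posed. CFL raise this objection to the analytic identification result of Arellano and Bonhomme (2017), who turn to a parametric copula for estimation.

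Our main result measures the ill-posedness exactly. We keep the Gaussian selection index of the HSM, up to an unknown monotone transformation, and let the latent instrument account for a share $1-r^2$ of its variance. The resulting class of copulas is infinite dimensional, and its union over $r<1$ is dense in the set of all copulas. We prove that the minimax rate for the offered wage distribution is
\[
n^{-\alpha(r)/2+o(1)},
\]
with $\alpha(r)$ given by equations \eqref{eq:ell}--\eqref{eq:alpha}. The rate is polynomial however weak the latent instrument is and however heavy the censoring. It approaches $n^{-1/2}$ as $r\to0$, and the exponent vanishes as $r\to1$. An estimator that uses only the ranks of hours attains the rate for all $r$ at once. When hours are measured on a known scale, the same exponent holds for arbitrary sub-Gaussian heterogeneity and any number of covariates.

The censored rule is essential. If hours are reduced to an employment indicator, the model says only that the local correlation of CFL lies in $[-r,r]$, and the identified set is an interval of positive length.

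\paragraph*{Literature Review.} Several papers use a censored rule to weaken exclusion restrictions. Chen, Liu, Zhang and Zhou (2024) dispense with them under a parametric copula. Chen, Liu and Zhang (2025), as described by FH, drop the outcome exclusion but keep an observed variable that is excluded from sorting at every threshold, and assume global injectivity. Fern\'andez-Val, van Vuuren and Vella (2024) identify local effects in the selected population without an instrument, and use a large-support instrument for the whole population. Our target is the whole population, and we use neither an observed excluded variable nor a parametric copula. Our assumptions and those of FH are not nested. When theirs hold, they give the faster rate $n^{-1/2}$.

We build on several existing ideas. Identification by analytic continuation of a copula is due to Arellano and Bonhomme (2017), who use a continuous observed instrument. Rokkanen (2015) and Eckles, Ignatiadis, Wager and Wu (2020) use exogenous noise in a running variable for identification in regression discontinuity designs. The latter assume a known noise law on a known scale and construct weights that balance the latent variable. Our weights follow their principle. Bjelac et al.\ (2026, Appendix C) use a Gaussian index with a latent partial $R^2$ to calibrate sensitivity analysis under binary selection.

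The link between minimax risk, a modulus of continuity and linear estimators comes from Donoho and Liu (1991) and Donoho (1994). Polyanskiy and Wu (2019) evaluate such moduli with the three-lines theorem in other problems. Batenkov, Demanet and Mhaskar (2019) use potential theory to extrapolate entire functions, and the preprint \emph{Extrapolation beyond overlap} (2027) characterizes the regularity that permits polynomial rates across a fixed gap in support. Our problem involves a half-line, a Gaussian weight and entire functions whose growth competes with that weight. To our knowledge its exponent was not known.

\paragraph*{Outline.} Section \ref{sec:id} studies identification. Section \ref{sec:rate} gives the minimax rate, the estimator and the confidence bands. Section \ref{sec:conc} concludes. All proofs are in the supplementary material (SM).

\section{Identification with a Latent Instrument}\label{sec:id}

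\subsection{Model}

Let $S^*$ be desired hours and $Y^*$ the offered wage. The data consist of $S=\max(S^*,0)$ and, when $S>0$, of $Y=Y^*$. Everything may be read as conditional on covariates, to which we return in Section \ref{sec:cov}. The local Gaussian representation (LGR) of CFL writes
\[
F_{S^*,Y^*}(s,y)=\Phi_2\big(\mu(s),\nu(y);\rho(s,y)\big),\qquad \mu=\Phi^{-1}\circ F_{S^*},\quad \nu=\Phi^{-1}\circ F_{Y^*},
\]
where $\Phi_2(\cdot,\cdot;\rho)$ is the standard bivariate normal distribution function. The sorting parameter $\rho(s,y)$ is unique when $\mu(s)$ and $\nu(y)$ are finite. For $s\ge0$,
\begin{equation}\label{eq:joint}
F_{S^*}(s)=\Pr(S\le s),\qquad F_{S^*,Y^*}(s,y)=F_{Y^*}(y)-\Pr(S>s,Y\le y).
\end{equation}
Hence the entire LGR on $s\geq 0$ is identified once $F_{Y^*}$ is.

\begin{assumption}[Latent Instrument]\label{ass:li}
$S^*=T(V)$ with $V=\theta+\varepsilon$ and $T$ nondecreasing, where:
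\begin{enumerate}[label=(\arabic*)]
\item \emph{Exclusion:} $\varepsilon$ is independent of $(\theta,Y^*)$.
\item \emph{Smoothness:} the distribution function $G$ of $\varepsilon$ has $G'>0$ on $\R$ and extends to a bounded holomorphic function on a horizontal strip around $\R$.
\item \emph{Intensive margin:} the set $\{\Pr(S>s):s\ge0\}$ has an accumulation point in $(0,1)$.
\end{enumerate}
\end{assumption}

The function $T$, the law $G$ and the joint law of $(\theta,Y^*)$ are unknown, and the last is unrestricted. The outcome can be discrete, continuous or mixed, and sorting can change sign with both hours and wages. Condition (1) is the substantive restriction. It fails, for instance, if every shock to hours feeds back into the hourly wage. Condition (2) covers normal, logistic, Student and extreme value shocks. Condition (3) concerns observables. It holds if $S$ has a positive density on some interval, so bunching elsewhere is allowed.

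\subsection{Identification via Hours Thresholds}

\begin{thm}[Identification]\label{thm:id}
Any two structures that satisfy Assumption \ref{ass:li} and generate the same distribution of $(S,Y)$ have the same $F_{Y^*}$. They therefore have the same $\rho(s,y)$ for all $s\ge0$ and $y$ at which $\mu(s)$ and $\nu(y)$ are finite.
\end{thm}

\begin{remark}[Comparison with Arellano and Bonhomme (2017)]
They assume an analytic copula and trace part of it by moving the propensity score with a continuous instrument. Here the latent instrument makes the copula analytic in the selection rank, and moving the threshold $s$ traces it within a single population.
\end{remark}

\subsection{Comparison with Binary Selection}

For quantitative results we specialize the selection index to that of the HSM.

\begin{assumption}[Gaussian Index]\label{ass:g}
For some $r\in(0,1)$, $S^*=T(V)$ with $T$ nondecreasing and
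\[
V=rA+\sqrt{1-r^2}\,\varepsilon,
\]
where $A$ and $\varepsilon$ are standard normal and $\varepsilon$ is independent of $(A,Y^*)$.
\end{assumption}

Let $\mP(r)$ be the set of laws of $(S^*,Y^*)$ that have such a representation. The conditional law of $Y^*$ given $A$ is arbitrary, and so are both marginals of $(S^*,Y^*)$. Splitting $\varepsilon$ into two independent normal variables shows that $\mP(r)\subseteq\mP(r')$ for $r<r'$. The class contains every HSM with correlation at most $r$ in absolute value. Giving $(A,Y^*)$ any copula and letting $r\to1$ shows that every copula is a limit of copulas from these classes.

\begin{thm}[Binary Selection]\label{thm:bin}
Under Assumption \ref{ass:g}, $|\rho(s,y)|\le r$ wherever $\mu(s)$ and $\nu(y)$ are finite. Suppose that $D=1(S>0)$ is observed in place of $S$, and that $0<\Pr(D=1,Y\le y)<\Pr(D=1)<1$. The sharp identified set for $F_{Y^*}(y)$ in $\mP(r)$ is
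\[
\big\{\Phi(\nu):\ \Phi_2(-\mu(0),\nu;-\rho)=\Pr(D=1,Y\le y)\text{ for some }|\rho|\le r\big\},
\]
which is an interval of positive length.
\end{thm}

\section{Minimax Estimation with a Latent Instrument}\label{sec:rate}

We observe $n$ independent copies of $(S,Y)$. For $q\in(0,1)$, let $\mP(r,q)$ be the part of $\mP(r)$ in which $T$ is positive and strictly increasing on $(\Phi^{-1}(1-q),\infty)$. Thus the top fraction $q$ of the hours distribution is uncensored and has no atoms. Below it, any censoring and bunching is allowed.

\subsection{The Minimax Rate}

Put $\kappa:=r^2/(1-r^2)$ and $\lambda:=\operatorname{arccosh}(r^{-2})$. Let $\ell\in(\lambda/2,\lambda)$ solve
\begin{equation}\label{eq:ell}
\sum_{k=1}^\infty\frac{\sinh k(\lambda-\ell)}{\sinh k\ell}=\frac12,
\end{equation}
and define
\begin{equation}\label{eq:K}
K(w):=\sum_{k=-\infty}^{\infty}\frac{e^{k\lambda}}{e^{w+2k\ell}-1}.
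\end{equation}
This is Kronecker's series for a quotient of Jacobi theta functions. The proofs use only the series. Finally, let
\begin{equation}\label{eq:alpha}
\alpha(r):=1-w_*/\ell,\qquad\text{where }w_*\in(0,\ell)\text{ solves }K(w_*)=e^{\lambda}K(-w_*).
\end{equation}
SM \ref{app:ext} shows that $\ell$ and $w_*$ exist and are unique, that $\alpha$ is continuous, and that $\alpha(0+)=1$ and $\alpha(1-)=0$.

\begin{thm}[Exact Minimax Exponent]\label{thm:main}
For all $r,q\in(0,1)$,
\[
\inf_{\hat F}\ \sup_{\mP(r,q)}\ \Ep\sup_{y\in\R}|\hat F(y)-F_{Y^*}(y)|=n^{-\alpha(r)/2+o(1)},
\]
where the infimum is over all estimators. The lower bound holds at any single $y$, even if $T$ is known to be $T(v)=v-c$ for a given $c\le\Phi^{-1}(1-q)$. The estimator $\tilde F$ of Algorithm \ref{alg:adapt}, which does not depend on $r$, attains the rate for every $r$.
\end{thm}

\begin{table}[ht]
\centering
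\caption{The minimax exponent, rounded to three decimals}
\begin{tabular}{lcccccc}
\toprule
$r$ & 0.1 & 0.2 & 0.3 & 0.5 & 0.7 & 0.9\\
$\alpha(r)/2$ & 0.329 & 0.283 & 0.245 & 0.175 & 0.109 & 0.039\\
\bottomrule
\end{tabular}
\end{table}

The censored fraction affects only the $o(1)$ term. Let $\tilde\rho(s,y)$ be the plug-in estimator obtained from the LGR and \eqref{eq:joint}, using $\tilde F$ and sample frequencies.

\begin{cor}[Sorting Function]\label{cor:rho}
Fix $s\ge0$ and $y$. For every law in $\mP(r,q)$ with $\mu(s)$ and $\nu(y)$ finite, $\tilde\rho(s,y)-\rho(s,y)=O_{\Pr}(n^{-a})$ for all $a<\alpha(r)/2$. The maximal mean absolute error of any estimator of $\rho(s,y)$ over these laws is at least $n^{-\alpha(r)/2+o(1)}$.
\end{cor}

To see where the exponent comes from, let $\gamma$ be the standard normal law and let
\[
M_rh(v):=\Ep\,h\big(rv+\sqrt{1-r^2}\,\xi\big),\qquad \xi\sim\gamma .
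\]
This operator is self-adjoint on $L^2(\gamma)$ and preserves integrals with respect to $\gamma$. With $h_y(a):=\Pr(Y^*\le y\mid A=a)$, we have
\[
m_y(v):=\Pr(Y^*\le y\mid V=v)=M_rh_y(v),\qquad F_{Y^*}(y)=\int m_y\dd\gamma .
\]
The function $m_y$ is entire and bounded by $e^{\kappa(\Im v)^2/2}$. The data reveal it on a right half-line, with an error of order $n^{-1/2}e^{v^2/4}$. The target weights the unseen half-line by $e^{-v^2/2}$. The next inequality links these three weights.

\begin{lem}[Extrapolation Inequality]\label{lem:ineq}
Let $\alpha=\alpha(r)$. For every entire function $m$ for which the right side is finite,
\[
\sup_{x<0}|m(x)|e^{-x^2/2}\le\Big(\sup_{x\ge0}|m(x)|e^{-x^2/4}\Big)^{\alpha}\Big(\sup_{z\in\C}|m(z)|e^{-\kappa(\Im z)^2/2}\Big)^{1-\alpha}.
\]
\end{lem}

This inequality drives the upper bound. For the lower bound we construct wage distributions that come close to equality in it.

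\begin{remark}[Comparison with Fern\'andez-Val and Hong (2025)]\label{rem:iv}
Suppose that we also observe a valid instrument $Z$, independent of $(A,\varepsilon,Y^*)$, with $S^*=V-c(Z)$ and $c(Z)$ bounded. The lower bound in Theorem \ref{thm:main} still holds, with the same proof. Thus, once hours are observed, such an instrument does not improve the exponent. The root-$n$ rate of FH depends on their sorting exclusion and cannot be obtained from the outcome exclusion alone.
\end{remark}

\subsection{Estimation}

Let $V_{(1)}>\dots>V_{(n)}$ be the ordered values of $V_1,\dots,V_n$. The density of $V_{(j)}$ with respect to $\gamma$ is
\[
p_j(v)=n\binom{n-1}{j-1}\Phi(-v)^{j-1}\Phi(v)^{n-j}.
\]
Fix $q'\in(0,q)$, put $k=\lceil q'n\rceil$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{algorithm}[Rank-Weighted Estimator]\label{alg:est}
\textbf{Step 1.} Choose $W\in\R^k$ to minimize the convex function
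\[
B(W)+\|W\|,\qquad B(W):=\int\Big|1-\sum_{j=1}^kW_jM_rp_j\Big|\dd\gamma .
\]
\textbf{Step 2.} Sort the sample by decreasing hours, and let $Y_{[j]}$ be the wage of the $j$th individual.

\noindent\textbf{Step 3.} Compute
\[
\hat F_r(y)=\frac12+\sum_{j=1}^kW_j\Big\{1(Y_{[j]}\le y)-\frac12\Big\}.
\]
If $Y_{[1]},\dots,Y_{[k]}$ are not well defined because of ties or censoring, set $\hat F_r=1/2$.
\end{algorithm}

The weights depend only on $(n,k,r)$ and are the same for all $y$. They can be negative. They make the weighted distribution of $A$ among the $k$ individuals close to its distribution in the population.

\subsection{Uniform Inference}

Let $s_n^2:=\sum_{j=1}^n\operatorname{Var}(V_{(j)})$, which is a known constant. With $W$ from Algorithm \ref{alg:est}, let
\[
\Lambda_r(x):=\frac{B(W)}2+\|W\|\Big\{4+\sqrt\kappa\,s_n+\frac{1+\sqrt\kappa}{2}\,x\Big\}.
\]

\begin{thm}[Finite-Sample Bands]\label{thm:band}
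For every law in $\mP(r,q)$, every $n$ and every $x>0$,
\[
\Pr\Big(\sup_y|\hat F_r(y)-F_{Y^*}(y)|>\Lambda_r(x)\Big)\le2e^{-x^2/2}+e^{-2n(q-q')^2}.
\]
Moreover, $\Lambda_r(x)\le(1+x)\,n^{-\alpha(r)/2+o(1)}$ uniformly in $x$.
\end{thm}

The constants are conservative. Reporting the bands for several values of $r$ gives a sensitivity analysis in which each band shrinks to zero width. A point estimator that needs no bound on $r$ follows from the method of Lepski (1990).

\begin{algorithm}[Adaptive Estimator]\label{alg:adapt}
Let $\mathcal R_n$ be the set of multiples of $2^{-\lfloor\log_2n\rfloor}$ in $(0,1)$.

\noindent\textbf{Step 1.} For $r'\in\mathcal R_n$, form $I_{r'}(y)=[\hat F_{r'}(y)\pm\Lambda_{r'}(2\sqrt{\log n})]\cap[0,1]$.

\noindent\textbf{Step 2.} Find the smallest $\hat r(y)\in\mathcal R_n$ such that $\bigcap_{r'\ge\hat r(y)}I_{r'}(y)$ is nonempty. Let $\tilde F(y)$ be the midpoint of this intersection, or $1/2$ if no such value exists.
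\end{algorithm}

\subsection{Covariates and Non-Gaussian Heterogeneity}\label{sec:cov}

When $T$ is unknown, normality of $A$ fixes the scale of the index. In the type 3 Tobit model the scale is known, and a tail bound can replace normality. Let $X$ be a vector of covariates. For $\sigma,\tau>0$ and $C_0\ge1$, let $\mathcal Q$ be the set of laws of $(S^*,Y^*,X)$ such that $S^*=\theta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(\theta,X,Y^*)$ and
\[
\Pr(|\theta|>x)\le C_0e^{-x^2/(2\tau^2)}\quad\text{for all }x>0 .
\]
The effect of $X$ on hours is part of $\theta$ and is not modeled.

\begin{thm}[Sub-Gaussian Heterogeneity]\label{thm:card}
Let $r^2=\tau^2/(\tau^2+\sigma^2)$. Then
\[
\inf_{\hat F}\sup_{\mathcal Q}\Ep\sup_y|\hat F(y)-F_{Y^*}(y)|=n^{-\alpha(r)/2+o(1)}.
\]
The upper bound also holds for $y\mapsto\Ep[\psi(X)1(Y^*\le y)]$, for any known bounded $\psi$.
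\end{thm}

Taking $\psi$ to be a ratio of covariate densities gives the counterfactual distributions used to separate composition from wage structure effects.

\section{Conclusion}\label{sec:conc}

A censored selection rule allows an unobserved shock to serve as an instrument. With a Gaussian index, the distribution of offered wages and the sorting function can be estimated at a polynomial rate, and we have found the best possible exponent. The rate is slow when the latent instrument is weak. We have not determined the $n^{o(1)}$ factor, which may matter in samples of realistic size. The rate results also use the upper tail of hours, so they do not cover top-coded data, although Theorem \ref{thm:id} does.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 1--28.
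\item Batenkov, D., L. Demanet and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.
\item Bjelac, J., V. Chernozhukov, P.-A. Klotz, J. Kueck and T. M. A. Schmitz (2026). Automatic debiased machine learning and sensitivity analysis for sample selection models. arXiv:2601.08643.
\item Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Memoirs of the American Mathematical Society} 261.
\item Chen, S., N. Liu and H. Zhang (2025). Distribution regression with censored selection. \emph{Journal of Econometrics}.
\item Chen, S., N. Liu, H. Zhang and Y. Zhou (2024). Estimation of wage inequality in the UK by quantile regression with censored selection. \emph{Journal of Econometrics}.
\item Chernozhukov, V., I. Fern\'andez-Val and S. Luo (2025). Distribution regression with sample selection and UK wage decomposition. arXiv:1811.11603, revised November 2026.
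\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II and III. \emph{Annals of Statistics} 19, 633--701.
\item Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.
\item \emph{Extrapolation beyond overlap: Minimax risk and model sensitivity} (2027). arXiv:2612.45279.
\item Fern\'andez-Val, I. and S. Hong (2025). A distribution regression approach to censored selection models. arXiv:2505.10814.
\item Fern\'andez-Val, I., A. van Vuuren and F. Vella (2024). Nonseparable sample selection models with censored selection rules. \emph{Journal of Econometrics} 240, 105088.
\item Heckman, J. (1974). Shadow prices, market wages, and labor supply. \emph{Econometrica} 42, 679--694.
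\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\item Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint.
\item Rokkanen, M. (2015). Exam schools, ability, and the effects of affirmative action: Latent factor extrapolation in the regression discontinuity design. Working paper.
\item Shapiro, H. S. (1992). \emph{The Schwarz Function and Its Generalization to Higher Dimensions}. Wiley.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
\end{list}}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

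Besides textbook facts, the proofs use the following three results.
\begin{enumerate}[label=(R\arabic*)]
\item (H\"ormander 1990, Theorem 4.4.2.) If $\varphi$ is subharmonic on $\C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$. The integrals are with respect to area.
\item (Bobkov and Ledoux 2019, Corollary 6.14.) With $Q(u):=\Phi^{-1}(1-u)$ and $n\ge3$,
\[
e_n^2:=\sum_{j=1}^n\int_{(j-1)/n}^{j/n}\Ep\,(V_{(j)}-Q(u))^2\dd u\le C\,\frac{\log\log n}{n}.
\]
\item (Sion 1958.) Suppose that a function is concave and continuous in one argument, which ranges over a compact convex set, and convex and continuous in the other, which ranges over a convex set. Then the supremum over the first argument and the infimum over the second commute.
\end{enumerate}

\section{Proofs for Section \ref{sec:id}}

\subsection{Proof of Theorem \ref{thm:id}}
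The functions
\[
H(v):=\Pr(V>v)=\Ep[1-G(v-\theta)],\qquad H_y(v):=\Ep[1(Y^*\le y)\{1-G(v-\theta)\}]
\]
are holomorphic on a strip, as averages of uniformly bounded holomorphic functions. By exclusion, $H_y(v)=\Pr(V>v,Y^*\le y)$ for real $v$. Also $H'(v)=-\Ep G'(v-\theta)<0$ on $\R$. Hence $C_y:=H_y\circ H^{-1}$ is real analytic on $(0,1)$, and $C_y(u)\to F_{Y^*}(y)$ as $u\to1$.

Let $s\ge0$ satisfy $0<\Pr(S>s)<1$. The set $\{v:T(v)>s\}$ is a half-line and $V$ has no atoms, so
\[
\Pr(S>s,Y\le y)=C_y(\Pr(S>s)).
\]
The functions $C_y$ of two observationally equivalent structures therefore agree on a set with an accumulation point in $(0,1)$. They must agree on all of $(0,1)$, and so do their limits at $1$. The claim about $\rho$ follows from \eqref{eq:joint}.\qed

\subsection{Proof of Theorem \ref{thm:bin}}
We have $\Pr(S^*>s,Y^*\le y)=\Ep[h_y(A)\pi(A)]$, where $\pi(a):=\Pr(S^*>s\mid A=a)$ is increasing. Among functions $0\le h\le1$ with $\Ep h(A)=\Phi(\nu)$, the Neyman--Pearson lemma shows that $\Ep[h(A)\pi(A)]$ is smallest at $1(A\le\nu)$ and largest at $1(A\ge-\nu)$. The two values are $\Phi_2(-\mu(s),\nu;\mp r)$. The LGR gives the same probability as $\Phi_2(-\mu(s),\nu(y);-\rho(s,y))$, and $\Phi_2$ is strictly increasing in the correlation. Thus $|\rho(s,y)|\le r$, and $F_{Y^*}(y)$ belongs to the stated set.

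Conversely, let $(\nu,\rho)$ solve the stated equation with $|\rho|\le r$. Take $A,\varepsilon,\xi$ independent standard normal, $T(v)=v-\mu(0)$, and
\[
I=1\big\{(\rho/r)A+(1-\rho^2/r^2)^{1/2}\xi\le\nu\big\}.
\]
Then $\Pr(D=1,I=1)=\Phi_2(-\mu(0),\nu;-\rho)$. Given $(A,\varepsilon,\xi)$, draw $Y^*$ from the observed law of $Y$ conditional on $D=1$ and $1(Y\le y)=I$. This structure is in $\mP(r)$, reproduces the law of $(D,Y)$, and has $F_{Y^*}(y)=\Phi(\nu)$. Finally, the equation has a unique root $\nu$ for each $\rho\in[-r,r]$, and this root is continuous and strictly increasing in $\rho$.\qed

\section{The Extremal Problem}\label{app:ext}

In this section $x$ and $y$ denote real and imaginary parts. We look for a subharmonic function that lies below $\kappa y^2/2$ everywhere and below $x^2/4-1$ on $[0,\infty)$, and is as large as possible. It is harmonic on a slit domain whose outer boundary is unknown. The formulas below come from reflecting across the two boundaries, in the manner of the Schwarz function method (Shapiro 1992). We verify them directly.

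\subsection{A Conformal Map}

The left side of \eqref{eq:ell} is continuous and strictly decreasing in $\ell\in(\lambda/2,\lambda)$, with limits $\infty$ and $0$. So $\ell$ exists and is unique. Since $0<\lambda<2\ell$, the series \eqref{eq:K} defines a meromorphic function with simple poles on $2\ell\mathbb Z+2\pi i\mathbb Z$. It satisfies
\begin{equation}\label{eq:per}
K(w+2\pi i)=K(w),\qquad K(w+2\ell)=e^{-\lambda}K(w),\qquad K(\bar w)=\overline{K(w)}.
\end{equation}
The term $k=0$ is $1/w-1/2+O(w)$. At $w=0$ the terms $\pm k$ add up to $\sinh k(\lambda-\ell)/\sinh k\ell$. Hence \eqref{eq:ell} says that
\begin{equation}\label{eq:laur}
K(w)=1/w+O(w)\quad\text{as }w\to0 .
\end{equation}

Next apply the identity $(e^{a+w}-1)^{-1}+(e^{a-w}-1)^{-1}=\sinh a/(\cosh a-\cosh w)-1$ to each term of $K(w)+K(-w)$. Subtracting the value at $w=0$, which is zero by \eqref{eq:laur}, gives
\[
K(w)+K(-w)=\Psi(\cosh w),\qquad \Psi(\zeta):=\sum_{k\ge1}d_k\Big(\frac1{\zeta_k-\zeta}-\frac1{\zeta_k-1}\Big),
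\]
where $\zeta_k=\cosh2k\ell$ and $d_k=2\sinh(k\lambda)\sinh(2k\ell)>0$.

On the half-plane $\Re\zeta<\zeta_1$, the function $\Psi$ is holomorphic, it increases along the real axis, $\Psi(1)=0$, and $\Im\Psi(\zeta)$ has the sign of $\Im\zeta$. It is also injective there. Indeed,
\[
\frac{\Psi(\zeta)-\Psi(\zeta')}{\zeta-\zeta'}=\sum_{k\ge1}\frac{d_k}{(\zeta_k-\zeta)(\zeta_k-\zeta')} .
\]
As $k$ varies, $\arg(\zeta_k-\zeta)$ stays between $0$ and $\arg(\zeta_1-\zeta)$, an interval of length less than $\pi/2$. The same holds for $\zeta'$. All terms thus lie in a sector of opening less than $\pi$, and their sum is not zero.

Let $t:=\tanh(\lambda/2)=(e^\lambda-1)/(e^\lambda+1)$, so that $t^{-2}=1+2\kappa$. Define $\beta>0$ by $\beta^2=4t/(3\ell\Psi'(1))$, and put
\[
z(w):=-\beta\{K(w)+K(-w)\},\qquad g(w):=-\frac\beta t\{K(w)-K(-w)\},
\]
\[
f:=\frac{z+g}2,\qquad J:=\frac{zf}2 .
\]
All four functions have period $2\pi i$. Near $w=0$,
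\begin{equation}\label{eq:zero}
z(w)=-\tfrac12\beta\Psi'(1)w^2+O(w^4),\qquad g(w)=-\frac{2\beta}{tw}+O(w).
\end{equation}
So $z$ and $J$ are holomorphic and bounded on the closed strip $0\le\Re w\le\ell$.

\begin{lem}\label{lem:map}
\begin{enumerate}[label=(\alph*)]
\item On $\Re w=0$, $z\ge0$ and $\Re J=z^2/4$. On $(0,\ell]$, $z<0$.
\item On $\Re w=\ell$, $f=-i\kappa\Im z$ and $\Re J=\kappa(\Im z)^2/2$.
\item $fz'-zf'=2/\ell$. Equivalently, $(g/z)'=2(f/z)'=-4/(\ell z^2)$.
\item The equation in \eqref{eq:alpha} has a unique root $w_*\in(0,\ell)$. With $z_*:=z(w_*)<0$, we have $J(w_*)=z_*^2/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The signs follow from $z=-\beta\Psi(\cosh w)$. On the imaginary axis $K(-w)=\overline{K(w)}$, so $g$ is purely imaginary and $\Re J=z^2/4$.

(b) Here $\bar w=2\ell-w$, so \eqref{eq:per} gives $K(-w)=e^\lambda\overline{K(w)}$. Writing $K(w)=K_1+iK_2$,
\[
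z=-\beta(e^\lambda+1)(K_1-itK_2),\qquad g=\beta(e^\lambda+1)(K_1-iK_2/t).
\]
Thus $\Re g=-\Re z$ and $\Im g=-t^{-2}\Im z$. It follows that $f=i(1-t^{-2})\Im z/2=-i\kappa\Im z$, and then $\Re(zf)=\kappa(\Im z)^2$.

(c) The function $fz'-zf'=(gz'-zg')/2$ is a constant multiple of $K(w)K'(-w)+K'(w)K(-w)$. By \eqref{eq:per} it has periods $2\ell$ and $2\pi i$. Modulo these periods its only possible pole is $0$. By \eqref{eq:zero} it has the finite limit $3\beta^2\Psi'(1)/(2t)=2/\ell$ there. Liouville's theorem shows that it is constant.

(d) On $(0,\ell]$ the ratio $f/z$ is real and strictly decreasing by (c). It tends to $+\infty$ at $0$ by \eqref{eq:zero} and vanishes at $\ell$ by (b). So it equals $1$ exactly once. Moreover,
\begin{equation}\label{eq:sign}
\frac fz-1=\frac{\beta(1-t)}{2t|z|}\{K(w)-e^\lambda K(-w)\}\quad\text{on }(0,\ell].
\end{equation}
Hence that point is $w_*$, and $f(w_*)=z_*$ gives $J(w_*)=z_*^2/2$.
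\end{proof}

\subsection{Proof of Lemma \ref{lem:ineq} and Properties of $\alpha$}

Let $N_0$ and $N_1$ be the two suprema on the right side of the inequality. For $a>0$, the function $w\mapsto m(az(w))e^{-a^2J(w)}$ is holomorphic and bounded on $0\le\Re w\le\ell$. By Lemma \ref{lem:map}(a) and (b), its modulus is at most $N_0$ on $\Re w=0$ and at most $N_1$ on $\Re w=\ell$. The three-lines theorem at $w_*=(1-\alpha)\ell$ and Lemma \ref{lem:map}(d) give
\[
|m(az_*)|e^{-(az_*)^2/2}\le N_0^\alpha N_1^{1-\alpha}.
\]
As $a$ ranges over $(0,\infty)$, $az_*$ ranges over the negative half-line.\qed

\medskip
The numbers $\ell$ and $w_*$ are roots of strictly monotone functions that are jointly continuous in the unknown and in $r$. Hence $\alpha$ is continuous. Lemma \ref{lem:ineq} with $m(z)=e^{-\kappa(z+1)^2/2}$ and $x=-1$ gives $\alpha\le1/\kappa$, so $\alpha(1-)=0$.

Now let $r\to0$, so that $\lambda,\ell\to\infty$, and put $d=2\ell-\lambda$. The $k$th term of \eqref{eq:ell} is $e^{-kd}$ times $(1-e^{-2k(\ell-d)})/(1-e^{-2k\ell})$. This factor is at most $1$, which forces $d\le\log3$. The factor therefore tends to $1$ uniformly in $k$, and $\sum_{k\ge1}e^{-kd}\to1/2$. It follows that $K(w)\to(e^w-1)^{-1}+e^{-w}/2$ for real $w\ne0$. The limit at $w=-2$ is positive, so $K(2)<e^\lambda K(-2)$ for small $r$. By \eqref{eq:sign}, $w_*<2$, and hence $\alpha(0+)=1$.

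\subsection{The Extremal Subharmonic Function}

\begin{lem}\label{lem:U}
There is a continuous subharmonic function $U$ on $\C$, with $U(\bar z)=U(z)$ and $U=\kappa y^2/2$ outside a compact set, such that:
\begin{enumerate}[label=(\alph*)]
\item $U(x+iy)\le\kappa y^2/2$ everywhere;
\item $U(x)\le x^2/4-1$ for $x\ge0$;
\item $U$ is harmonic near $z_*$, and $U(z_*)=z_*^2/2-\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1 (Definition).} The closure of the ellipse $\mathcal E=\{\cosh w:|\Re w|<\ell\}$ lies in the half-plane where $\Psi$ is injective. So $\Omega:=-\beta\Psi(\mathcal E)$ is a bounded domain with analytic boundary, symmetric about the real axis. The map $z(\cdot)$ sends the strip $0<\Re w<\ell$, taken modulo $2\pi i$, conformally onto $\Omega\setminus[0,b]$, where $b:=z(i\pi)>0$. It sends $\Re w=0$ onto $[0,b]$ and $\Re w=\ell$ onto $\partial\Omega$. Define
\[
U(z(w)):=\Re\{J(w)+w/\ell\}-1\quad(0\le\Re w\le\ell),\qquad U:=\kappa y^2/2\ \text{ outside }\Omega .
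\]
By Lemma \ref{lem:map}(a) and (b), $U$ is well defined, continuous and symmetric, and $U(x)=x^2/4-1$ on $[0,b]$. It is harmonic on $\Omega\setminus[0,b]$, and Lemma \ref{lem:map}(d) gives (c).

By Lemma \ref{lem:map}(c), $(J+w/\ell)'=fz'$. Hence
\begin{equation}\label{eq:grad}
U_x-iU_y=f(w)\quad\text{at }z(w)\in\Omega\setminus[0,b].
\end{equation}
On $\partial\Omega$ the right side equals $-i\kappa y$, which matches the gradient of $\kappa y^2/2$. So $U$ is $C^1$ off $[0,b]$. Its distributional Laplacian there is $0$ inside $\Omega$ and $\kappa$ outside. Thus $U$ is subharmonic off $[0,b]$.

\emph{Step 2 (Proof of (a)).} The upper half of $\Omega$ is the image of the rectangle $\{0<\Re w<\ell,\ -\pi<\Im w<0\}$. On this rectangle consider the harmonic function
\[
\Gamma:=-\Im f-\kappa\Im z=U_y-\kappa y .
\]
It vanishes on the right side by Lemma \ref{lem:map}(b). It vanishes on the top and bottom sides, where $K(w)$ and $K(-w)$ are real. On the left side, write $w=-iu$ with $0<u\le\pi$. There $z>0$ and $\Gamma=-\Im g/2$. Periodicity gives $g(-i\pi)=0$, so Lemma \ref{lem:map}(c) yields
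\[
\Im\frac gz(-iu)=-\int_u^\pi\frac{4\dd u'}{\ell\,z(-iu')^2}\le0 .
\]
Hence $\Gamma\ge0$ on the left side. At the corner $w=0$, \eqref{eq:zero} gives $\Gamma=(\beta/t)\Im(1/w)+o(1)$, and $\Im(1/w)>0$ in the rectangle. The minimum principle now gives $\Gamma\ge0$.

Therefore $y\mapsto U(x+iy)-\kappa y^2/2$ is nondecreasing on $[0,\infty)$ for every $x$. It vanishes for large $y$, which proves (a). By symmetry we also get $U(x+iy)\ge U(x)$ for all $x$ and $y$.

\emph{Step 3 (Subharmonicity on the slit).} Let $0<x_0<b$. Near $x_0$ we have $U(x+iy)\ge x^2/4-1$, with equality at $x_0$. The right side is subharmonic, so $U$ has the sub-mean value property on small circles around $x_0$. The points $0$ and $b$ are removable because $U$ is continuous.

\emph{Step 4 (Proof of (b)).} The real points of $\bar\Omega$ to the right of $b$ are $z(u+i\pi)$ with $0<u\le\ell$. Along this segment $z>0$, and $g/z$ decreases from $0$ by Lemma \ref{lem:map}(c). By \eqref{eq:grad}, the derivative of $U(x)-x^2/4$ equals $g/2\le0$ there. Further to the right $U=0$. So $U(x)-x^2/4$ is nonincreasing on $[b,\infty)$, and it equals $-1$ on $[0,b]$.
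\end{proof}

\subsection{The Modulus of Continuity}

For $c\in\R$ and real measurable $h$, define
\[
\omega_{r,c}(\delta):=\sup\Big\{\int h\dd\gamma:\ |h|\le1,\ \int_c^\infty(M_rh)^2\dd\gamma\le\delta^2\Big\}.
\]

\begin{lem}\label{lem:mod}
For all $r\in(0,1)$ and $c\in\R$, $\omega_{r,c}(\delta)=\delta^{\alpha(r)+o(1)}$ as $\delta\to0$.
\end{lem}

\begin{proof}
Write $\delta=e^{-L}$ with $L\ge1$, and $\bar r=\sqrt{1-r^2}$.

\emph{Step 1 (Upper bound).} Let $h$ be feasible and $m=M_rh$. All bounds in this step are uniform in $h$. Let $\phi$ be the standard normal density. The formula $m(v)=\bar r^{-1}\int h(x)\phi((x-rv)/\bar r)\dd x$ shows that $m$ is entire and $|m(v)|\le e^{\kappa(\Im v)^2/2}$. By Cauchy's estimates, each derivative of $u(v):=m(v)e^{-v^2/4}$ is bounded on $\R$. Also $\int_c^\infty u^2\dd v\le\sqrt{2\pi}\,\delta^2$.

Fix an integer $j\ge1$, a point $v\ge c$ and $\eta\in(0,1)$. On $[v,v+\eta]$, the function $u$ is within $C_j\eta^j$ of its Taylor polynomial at $v$ of degree $j-1$. Equivalence of norms on polynomials of this degree gives $|u(v)|\le C_j(\eta^{-1/2}\delta+\eta^j)$. Take $\eta=\delta^{1/j}$. Since $j$ is arbitrary,
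\[
\sup_{v\ge c}|u(v)|\le\delta^{1-o(1)} .
\]
For $0\le x\le2\sqrt L$ it follows that $|m(c+x)|e^{-x^2/4}=|u(c+x)|e^{O(\sqrt L)}\le\delta^{1-o(1)}$. For $x>2\sqrt L$ the left side is at most $\delta$. Lemma \ref{lem:ineq} applied to $m(c+\cdot)$ then gives
\[
|m(v)|e^{-v^2/2}\le\delta^{\alpha-o(1)}e^{\{(v-c)^2-v^2\}/2}\le\delta^{\alpha-o(1)}\quad\text{for }-2\sqrt L\le v<c .
\]
The regions $v<-2\sqrt L$ and $v\ge c$ each contribute at most $\delta$ to $\int|m|\dd\gamma$. Hence $\int h\dd\gamma=\int m\dd\gamma\le\delta^{\alpha-o(1)}$.

\emph{Step 2 (An entire function that follows $U$).} Fix $\eta\in(0,1/2)$. From now on, constants $C$ may depend on $(\eta,r,c)$ but not on $L$. The symbol $o_\eta$ denotes nonnegative quantities that do not depend on $L$ and tend to $0$ with $\eta$.

On a disc around $z_*$, write $U=\Re F$ with $F$ holomorphic. Let $\chi$ be smooth, supported in this disc, and equal to $1$ near $z_*$. By (R1) with $\varphi=LU$, there is a function $u$ with
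\[
\bar\partial u=\frac{e^{LF/2}\,\bar\partial\chi}{z-z_*},\qquad\int\frac{|u|^2e^{-LU}}{(1+|z|^2)^2}\le\int\frac{|\bar\partial\chi|^2}{|z-z_*|^2}\le C .
\]
Then $E:=\chi e^{LF/2}-(z-z_*)u$ is entire. Since $u$ is holomorphic near $z_*$, we have $|E(z_*)|^2=e^{LU(z_*)}$. Moreover $\int|E|^2e^{-LU}(1+|z|^2)^{-3}\le C$. The sub-mean value inequality for $|E|^2$ on discs of radius $\eta$ gives
\[
|E(z)|^2\le C(1+|z|^2)^3e^{LU_\eta(z)},\qquad U_\eta(z):=\max_{|z'-z|\le\eta}U(z').
\]

Choose $a>0$ so small that $\kappa':=\kappa/(1+\eta)+4a<\kappa$. Put
\[
z_v:=\frac{v-c}{(1+\eta)\sqrt L},\qquad v_*:=c+(1+\eta)\sqrt L\,z_*,\qquad m(v):=E(z_v)\overline{E(\bar z_v)}\,e^{-a(v-v_*)^2}.
\]
The function $m$ is entire and nonnegative on $\R$, and $m(v_*)=e^{LU(z_*)}$. We have $|z_v|\le|z_*|+|v-v_*|$ and $|e^{-a(v-v_*)^2}|=e^{-a|v-v_*|^2+2a(\Im v)^2}$. The Gaussian factor therefore absorbs the polynomial, and
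\begin{equation}\label{eq:mb}
|m(v)|\le C\exp\{LU_\eta(z_v)+2a(\Im v)^2\}.
\end{equation}

\emph{Step 3 ($m$ is in the range of $M_r$).} By Lemma \ref{lem:U}(a),
\[
U_\eta(x+iy)\le\kappa(|y|+\eta)^2/2\le\kappa(1+\eta)y^2/2+\kappa\eta .
\]
So \eqref{eq:mb} gives $|m(v)|\le Ce^{\kappa\eta L}e^{\kappa'(\Im v)^2/2}$. Let $\xi,\xi'$ be independent standard normal, and define
\[
h(x):=\Ep\,m\big((x+i\bar r\xi)/r\big).
\]
This function is real by the symmetry of $\xi$. Since $\kappa'<\kappa$,
\[
|h|\le Ce^{\kappa\eta L}\,\Ep e^{\kappa'\xi^2/(2\kappa)}\le Ce^{\kappa\eta L}.
\]
The law of $\xi'+i\xi$ is rotation invariant, so the mean value property gives $M_rh(v)=\Ep\,m(v+\bar r(\xi'+i\xi)/r)=m(v)$ for real $v$.

\emph{Step 4 ($m$ is small on $[c,\infty)$).} The function $U$ is uniformly continuous on $|y|\le1$. For $v\ge c$, Lemma \ref{lem:U}(b) and \eqref{eq:mb} thus give
\[
m(v)\le Ce^{-L(1-o_\eta)}\exp\Big\{\frac{(v-c)^2}{4(1+\eta)^2}\Big\}.
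\]
The last factor is in $L^2(\gamma)$. Hence $(\int_c^\infty m^2\dd\gamma)^{1/2}\le Ce^{-L(1-o_\eta)}$.

\emph{Step 5 (The integral of $m$ is large).} For large $L$, \eqref{eq:mb} gives $|m(v)|\le Ce^{Lo_\eta}m(v_*)$ on the disc $|v-v_*|\le2$. By Cauchy's estimate, the same bound holds for $|m'|$ on $|v-v_*|\le1$. So $m\ge m(v_*)/2$ on a real interval around $v_*$ of length at least $e^{-Lo_\eta}/C$. Since $m\ge0$ on $\R$, Lemma \ref{lem:U}(c) gives
\begin{align*}
\int h\dd\gamma=\int m\dd\gamma&\ge C^{-1}\exp\{LU(z_*)-Lo_\eta-(|v_*|+1)^2/2\}\\
&\ge\exp\{-L(\alpha+o_\eta)-C\sqrt L\}.
\end{align*}
By Steps 3 and 4, $h$ becomes feasible after division by $Ce^{Lo_\eta}$. Therefore
\[
\liminf_{L\to\infty}L^{-1}\log\omega_{r,c}(e^{-L})\ge-\alpha-o_\eta .
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:rate}}

\subsection{Proof of Theorem \ref{thm:band}}

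Let $Y^*_{[j]}$ be the latent wage paired with $V_{(j)}$. Let $F^\circ$ be $\hat F_r$ computed with $Y^*_{[j]}$ in place of $Y_{[j]}$. The two coincide when $V_{(k)}>\Phi^{-1}(1-q)$. By Hoeffding's inequality, this event fails with probability at most $e^{-2n(q-q')^2}$.

Differentiating the Gaussian kernel gives $(M_rh)'(v)=\sqrt\kappa\,\Ep[\xi h(rv+\sqrt{1-r^2}\,\xi)]$. So $M_rh$ is $\sqrt\kappa$-Lipschitz when $|h|\le1$, and each $m_y$ is $(\sqrt\kappa/2)$-Lipschitz.

\emph{Step 1 (Bias).} Given $V_1,\dots,V_n$, the $Y^*_{[j]}$ are independent with distribution functions $y\mapsto m_y(V_{(j)})$. By self-adjointness, $\Ep m_y(V_{(j)})=\int h_yM_rp_j\dd\gamma$. Hence
\[
|\Ep F^\circ(y)-F_{Y^*}(y)|=\Big|\int(h_y-\tfrac12)\Big(\sum_jW_jM_rp_j-1\Big)\dd\gamma\Big|\le B(W)/2 .
\]

\emph{Step 2 (Fluctuations).} Write $F^\circ-\Ep F^\circ=R_1+R_2$, where
\[
R_1(y)=\sum_jW_j\{1(Y^*_{[j]}\le y)-m_y(V_{(j)})\},\qquad R_2(y)=\sum_jW_j\{m_y(V_{(j)})-\Ep m_y(V_{(j)})\}.
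\]
For $R_1$, condition on $V_1,\dots,V_n$ and symmetrize with independent random signs $\epsilon_j$. Given the wages, $\sup_y|\sum_j\epsilon_jW_j1(Y^*_{[j]}\le y)|$ is at most the largest absolute partial sum when the terms are ordered by wage. Doob's inequality bounds its mean by $2\|W\|$. So the conditional mean of $\sup_y|R_1|$ is at most $4\|W\|$. Changing $Y^*_{[j]}$ changes $\sup_y|R_1|$ by at most $|W_j|$. McDiarmid's inequality gives
\[
\Pr\big(\sup_y|R_1|>(4+x/2)\|W\|\big)\le e^{-x^2/2}.
\]

For $R_2$, let $V'_{(j)}$ be an independent copy of the order statistics. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\Ep\sup_y|R_2|\le\frac{\sqrt\kappa}2\|W\|\,\Ep\Big\{\sum_j(V_{(j)}-V'_{(j)})^2\Big\}^{1/2}\le\sqrt\kappa\,s_n\|W\| .
\]
Sorting is $1$-Lipschitz in the Euclidean norm. So $\sup_y|R_2|$ is a $(\sqrt\kappa\|W\|/2)$-Lipschitz function of the standard normal vector $(V_1,\dots,V_n)$. Gaussian concentration gives
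\[
\Pr\big(\sup_y|R_2|>\sqrt\kappa(s_n+x/2)\|W\|\big)\le e^{-x^2/2}.
\]
Together with Step 1, these bounds prove the coverage statement.

\emph{Step 3 (Width).} We have
\[
B(W)=\sup_{|h|\le1}\Big\{\int h\dd\gamma-\sum_jW_j\int hM_rp_j\dd\gamma\Big\}.
\]
The expression in braces is linear and weak$^*$ continuous in $h$, and the unit ball of $L^\infty(\gamma)$ is weak$^*$ compact. By (R3),
\[
\Delta_n:=\min_W\{B(W)+\|W\|\}=\sup\Big\{\int h\dd\gamma:\ |h|\le1,\ \sum_{j\le k}\big(\Ep M_rh(V_{(j)})\big)^2\le1\Big\}.
\]
Let $h$ be feasible on the right, and let $m=M_rh$. For $u\in((j-1)/n,j/n]$,
\[
|m(Q(u))|\le|\Ep m(V_{(j)})|+\sqrt\kappa\,\{\Ep(V_{(j)}-Q(u))^2\}^{1/2}.
\]
Take $L^2$ norms over $u\in(0,k/n]$ and put $c=Q(q')$. This gives $(\int_c^\infty m^2\dd\gamma)^{1/2}\le n^{-1/2}+\sqrt\kappa\,e_n$. By (R2) and Lemma \ref{lem:mod},
\[
\Delta_n\le\omega_{r,c}(n^{-1/2}+\sqrt\kappa\,e_n)=n^{-\alpha(r)/2+o(1)}.
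\]
Finally, $s_n^2\le ne_n^2\le C\log\log n$ and $\Lambda_r(x)\le C(1+s_n+x)\Delta_n$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Upper bound.} The true law belongs to $\mP(r',q)$ for all $r'\ge r$. By Theorem \ref{thm:band} and a union bound, with probability $1-O(1/n)$ we have $F_{Y^*}(y)\in I_{r'}(y)$ for all $y$ and all $r'\in\mathcal R_n$ with $r'\ge r$. On this event $\hat r(y)\le r'$ for each such $r'$, and so $\tilde F(y)\in I_{r'}(y)$ as well.

Fix a dyadic rational $r'\in(r,1)$. It belongs to $\mathcal R_n$ for all large $n$. Since $0\le\tilde F\le1$,
\[
\sup_{\mP(r,q)}\Ep\sup_y|\tilde F(y)-F_{Y^*}(y)|\le2\Lambda_{r'}(2\sqrt{\log n})+O(1/n)\le n^{-\alpha(r')/2+o(1)}.
\]
Let $r'\downarrow r$ and use the continuity of $\alpha$.

\emph{Lower bound.} Fix $y$ and $T(v)=v-c$ with $c\le\Phi^{-1}(1-q)$. By Lemma \ref{lem:mod}, there is $h=h_n$ with $|h|\le1$ such that $m=M_rh$ satisfies
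\[
\int_c^\infty m^2\dd\gamma\le\frac1{4n},\qquad D_n:=\int m\dd\gamma=n^{-\alpha(r)/2+o(1)}.
\]
Let $Y^*=y+1-2I$, where $I\in\{0,1\}$ and $(A,I)$ is independent of $\varepsilon$. Under $P_0$, let $\Pr(I=1\mid A)=1/2$. Under $P_1$, let $\Pr(I=1\mid A)=(1+h(A))/2$, so that $\Pr(I=1\mid V)=(1+m(V))/2$. Both laws are in $\mP(r,q)$, and their values of $F_{Y^*}(y)$ differ by $D_n/2$.

Each observation is a function of $(V,I\cdot1(V>c))$. The $\chi^2$ divergence between the two laws of this pair is $\int_c^\infty m^2\dd\gamma\le1/(4n)$. So the Kullback--Leibler divergence between the two samples is at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Le Cam's two-point bound shows that every estimator has mean absolute error at least $D_n/8$ under $P_0$ or $P_1$.

For Remark \ref{rem:iv}, take $c\le\inf c(Z)$. The data are then a function of the same pair and of $Z$, which is independent of the pair. The divergence bound is unchanged.\qed

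\subsection{Proof of Corollary \ref{cor:rho}}

By Theorem \ref{thm:bin}, $|\rho(s,y)|\le r<1$. Also $\partial\Phi_2/\partial\rho>0$. By the implicit function theorem, $\rho(s,y)$ is locally a smooth function of $F_{Y^*}(y)$, $\Pr(S\le s)$ and $\Pr(S>s,Y\le y)$. The upper bound follows from Theorem \ref{thm:main}.

For the lower bound, use $P_0$ and $P_1$ from SM \ref{app:main}. Under $P_0$, $\rho(s,y)=0$. Under $P_1$,
\[
\operatorname{Cov}\{1(S^*\le s),1(Y^*\le y)\}=\frac12\Big\{\Pr(S>s)D_n-\int_{s+c}^\infty m\dd\gamma\Big\}=n^{-\alpha(r)/2+o(1)},
\]
because the integral is $O(n^{-1/2})$ and $\alpha(r)<1$. This covariance equals $\Phi_2(\mu,\nu;\rho)-\Phi_2(\mu,\nu;0)$, whose absolute value is at most $|\rho|/(2\pi\sqrt{1-r^2})$. So the two values of $\rho(s,y)$ differ by at least $n^{-\alpha(r)/2+o(1)}$, and the two-point bound applies.\qed

\subsection{Proof of Theorem \ref{thm:card}}

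For the lower bound, use $P_0$ and $P_1$ from SM \ref{app:main} with $c=0$, constant $X$, and $S^*=(\tau^2+\sigma^2)^{1/2}V$. Then $\theta=\tau A$ and $\Pr(|\theta|>x)\le e^{-x^2/(2\tau^2)}$, so both laws are in $\mathcal Q$.

For the upper bound, fix $d\in(0,\sigma^2)$. On an enlarged probability space, split $\varepsilon=\varepsilon_1+\varepsilon_2$ into independent normal variables with variances $d$ and $\sigma^2-d$, independent of $(\theta,X,Y^*)$. The tail condition bounds $\Ep\exp\{\theta^2/(2(\tau^2+d))\}$ uniformly over $\mathcal Q$. Also
\[
\frac{(x-\theta)^2}d+\frac{\theta^2}{\tau^2+d}\ge\frac{x^2}{\tau^2+2d}.
\]
Hence $A:=(\theta+\varepsilon_1)/(\tau^2+2d)^{1/2}$ has a density bounded by $C\phi$, uniformly over $\mathcal Q$. Put $r_d^2:=(\tau^2+2d)/(\tau^2+\sigma^2+d)$. Then
\[
V:=\frac{S^*}{(\tau^2+\sigma^2+d)^{1/2}}=r_dA+\sqrt{1-r_d^2}\,\xi,
\]
where $\xi$ is standard normal and independent of $(A,X,Y^*)$. The density of $V$ is also bounded by $C\phi$, and $V$ is observed when it is positive.

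Let $W$ now range over the functions in $L^2(\gamma)$ that vanish on $(-\infty,0]$. As in Step 3 of the proof of Theorem \ref{thm:band}, (R3) gives
\[
\inf_W\Big\{\int|1-M_{r_d}W|\dd\gamma+n^{-1/2}\|W\|_{L^2(\gamma)}\Big\}=\omega_{r_d,0}(n^{-1/2}).
\]
Choose $W$ within a factor $2$ of the infimum. For $|\psi|\le1$, use the estimator
\[
\frac1n\sum_{i:S_i>0}W(V_i)\psi(X_i)1(Y_i\le y).
\]
Since $\Ep[W(V)\mid A,X,Y^*]=M_{r_d}W(A)$, its bias is at most $C\int|1-M_{r_d}W|\dd\gamma$ for every $y$. By symmetrization and Doob's inequality, the expected supremum over $y$ of its deviation from its mean is at most
\[
4\{\Ep W(V)^2/n\}^{1/2}\le Cn^{-1/2}\|W\|_{L^2(\gamma)} .
\]
By Lemma \ref{lem:mod}, the risk is at most $n^{-\alpha(r_d)/2+o(1)}$. As $d\downarrow0$ we have $r_d\to r$, and the continuity of $\alpha$ completes the proof.\qed

\end{document}
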